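# The Capacity of a Reciprocal Predictive Coding Graph is Edges Times Matching Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive coding graphs (PCGs) add backward, lateral and self-connections to feedforward networks. We determine how much capacity these connections give when the wiring is reciprocal. For fixed input dimension $d$, every leaky-ReLU PCG with a connected hidden graph, $W$ edges and matching number $\nu$ has VC dimension of order $W\nu$. This holds up to a logarithm, which disappears when $\nu$ is proportional to the number of nodes. If the inputs and output are attached to all hidden nodes, the same product sets the optimal uniform error for Lipschitz functions, $(W\nu)^{-1/d}$ up to logarithms, also for ReLU. The number of disjoint feedback loops thus takes over the role that depth has in feedforward networks.

## 1 Introduction

A predictive coding graph (PCG) computes by minimizing a sum of squared prediction errors on an arbitrary graph [2]. Van Zwol [1] proved that feedforward neural networks (FNNs) are the special case in which only one band of blocks of the weight matrix is non-zero. Ref. [1] then asks whether the remaining blocks are of any benefit, and leaves open what PCGs with such connections can approximate. Behind both questions is the one that motivated PCGs: how does the topology of a network determine what it can do?

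For FNNs, the standard quantitative answer is in terms of depth. A piecewise linear network with $W$ weights, $L$ layers and $N$ nodes has VC dimension $O(WL\log W)$ and $O(WN)$, and suitably designed architectures nearly attain these bounds [4, 5]. Optimal approximation rates behave correspondingly [6, 7].

Less is known in the presence of cycles. VC bounds for recurrent and looped networks depend on the number of unrolled steps [8, 9], which an energy minimizer does not have. Work on implicit networks concerns operators with a unique fixed point [10, 11]. The same is true of the recent equivalence between circular predictive coding and deep equilibrium models [3]. To our knowledge, no matching upper and lower bounds were known for the capacity of PCGs with cycles.

We give such bounds for *reciprocal* PCGs, where each connection is available in both directions with independent weights. Our main result is that

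$$\text{VC dimension}\;\approx\;(\text{number of edges})\times(\text{matching number}).$$

The matching number equals the largest number of node-disjoint feedback loops. Unlike the feedforward lower bounds in [4, 5], ours does not choose the architecture: it holds for *every* connected hidden graph. Depth, diameter, expansion and bottlenecks therefore have at most a logarithmic effect once these two numbers are fixed.

Our second result is that the same product determines the approximation rate of one hidden layer with an arbitrary pattern of lateral and self-connections.

## 2 Results

We first bound capacity from above, then show that every connected graph nearly attains the bound, and finally turn to approximation. The activation is $f(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. This is ReLU for $\alpha=0$ and leaky ReLU otherwise.

Let $G$ be an undirected graph with $N$ nodes and $W$ edges, in which every node lies on an edge. Self-connections are allowed and count as edges. The *matching number* $\nu$ is the largest number of pairwise node-disjoint edges. There are $d$ input nodes and one output node $y$. The other $n$ nodes induce the *hidden graph* $H$, which has $W_H$ edges and matching number $\nu_H$.

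**Definition 1.** The PCG on $G$ has a bias $b_v$ for each node and independent weights $w_{uv},w_{vu}$ for each edge $uv$. Its energy is

$$E=\sum_v\epsilon_v^2,\qquad \epsilon_v=a_v-f(z_v),\qquad z_v=b_v+\sum_{u\sim v}w_{vu}a_u. \tag{1}$$

During testing the input activities are clamped to $x\in\mathbb R^d$, and the other activities minimize $E$.

This is the activity rule of [1], with biases written out. Minimizers exist, because $E$ is a non-negative quadratic on each of finitely many polyhedra [18]. They need not be unique, so we require all of them to give the right answer.

**Definition 2.** A finite set of inputs is *shattered at threshold $t$* if, for each labeling by $\pm$, there are parameters for which every minimizer has $a_y>t$ at the positive inputs and $a_y<t$ at the negative ones. $\mathrm{VC}(G)$ is the largest size of a set shattered at threshold $0$.

### 2.1 Disjoint loops bound capacity

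**Theorem 1.** *Let $0\le\alpha<1$. For every $G$, a set shattered at any threshold has at most $CW\nu\log(2N/\nu)$ points, where $C$ is an absolute constant.*

The proof is in appendix A.1. The endpoints of a maximum matching meet every edge, so all other nodes are driven by at most $2\nu$ activities. For given weights, only $\exp O(\nu\log(2N/\nu))$ activation patterns can therefore occur. On each pattern, inference is a least-squares problem with a solution that is rational in the weights. We then count sign conditions as in [4, 5, 12]. A similar count over active sets is used for linear programs in [13].

### 2.2 Every connected graph nearly attains the bound

**Theorem 2.** *Let $0<\alpha<1$. Suppose that $H$ is connected, and that the output and at least one input have a hidden neighbor. Then*

$$c\,W_H\,\nu_H\;\le\;\mathrm{VC}(G)\;\le\;C\,W\nu\log(2N/\nu), \tag{2}$$

*where $c,C>0$ are absolute constants.*

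We have $W\le W_H+(d+1)N$ and $\nu\le\nu_H+d+1$. So for fixed $d$ and $W_H\ge1$, the two sides of (2) differ only by the logarithm. If $\nu$ is proportional to $N$, then $\mathrm{VC}(G)=\Theta(WN)$. Table 1 gives examples.

| Hidden graph | FNN on the same edges [4] | Reciprocal PCG |
|---|---|---|
| $L\ge2$ dense layers of width $k$ | $O(L^2k^2\log(Lk))$ | $\Theta(L^2k^3)$ |
| Balanced binary tree | $O(n\log^2 n)$ | $\Theta(n^2)$ |
| Any connected graph of bounded degree | $O(nL\log n)$ at depth $L$ | $\Theta(n^2)$ |
| All-to-all | $O(n^3)$ | $\Theta(n^3)$ |

*Table 1: VC dimension for fixed $d$. By the first row, adding backward connections to a multilayer perceptron doubles its number of weights and multiplies its capacity by its width, up to a logarithm.*

The lower bound is proved in appendix A.3. As in bit extraction [5], we store about $W_H$ real numbers and read about $\nu_H$ bits from each. The difficulty is that the graph is given to us, and all information may have to cross a single edge. Two devices overcome this.

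The first is a *star*: a node and $k$ of its neighbors, wired to have $k+1$ equilibria. The joint state of many stars serves as an address. A depth-first search tree lets us arrange the stars so that a constant fraction of all parameters can be read out independently.

The second is a *link*: an edge that passes a signal on while adding a small term proportional to a free variable $t$, at a cost $(1-f(t))^2$. This cost has a single minimum. Under a suitable standing prediction error, however, it is tilted into a double well, and the link becomes a binary digit. This is the common-tangent construction familiar from chains of bistable springs [15]. Because links pass signals on, they can be placed in series, and even a bare path supplies a linear number of digits.

### 2.3 Lateral connections set the approximation rate

**Definition 3.** $G$ is *fully attached* if each input and the output are adjacent to all hidden nodes, and each hidden node lies on an edge of $H$. The *approximation error* $\mathrm{err}(G)$ is the infimum of all $\varepsilon$ with the following property. For every $\varphi:[1,2]^d\to[1,2]$ that is 1-Lipschitz in the maximum norm, some parameters give $|a_y-\varphi(x)|\le\varepsilon$ for every $x$ and every minimizer.

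A fully attached PCG is a single hidden layer whose lateral and self-connections are given by $H$, which need not be connected. We use $[1,2]$ because ReLU predictions are non-negative.

**Theorem 3.** *Let $0\le\alpha<1$ and let $G$ be fully attached. There are constants $c_d,C_d>0$ such that, if $\nu\ge C_d\log N$,*

$$c_d\,\big(W\nu\log(2N/\nu)\big)^{-1/d}\;\le\;\mathrm{err}(G)\;\le\;C_d\,(W\nu)^{-1/d}. \tag{3}$$

*For smaller $\nu$, the upper bound holds with an extra factor $O_d\big((\log N)^{2/d}\big)$. The lower bound holds for every graph.*

In particular, every family of fully attached graphs of unbounded size is a universal approximator. For a layer of $n$ nodes:

- without lateral or self-connections, $\nu\le d+1$ and the error is $\Omega((n\log n)^{-1/d})$;
- self-connections alone, or one lateral partner per node, give $\Theta(n^{-2/d})$;
- any $k$-regular lateral graph with $k\ge1$ gives $\Theta((kn^2)^{-1/d})$.

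A ReLU FNN with $O(n)$ weights needs depth $\Omega(n/\log n)$ to reach the rate $n^{-2/d}$ [6].

The proof is in appendix A.4. The hidden layer stores the graph of $\varphi$ as a collection of lattice walks, using the encoding by increments of [6]. Inference selects the stored point that best predicts the input.

## 3 Discussion

For reciprocal wiring, the question of what non-feedforward connections add to capacity has a short answer. Each weight can hold a number of usable bits proportional to the number of disjoint loops. It does not matter where these loops lie, or whether they come from backward, lateral or self-connections. The gain is a gain for a given wiring. It is not a gain over the best possible FNN of the same size, since theorem 1 gives $O(WN)$, which very deep FNNs also attain [4].

The results concern the activity rule of [1], which is global minimization. Our energies have many local minima, and we make no claim that gradient-based inference finds the global one, or that inference learning finds our weights. As with all bit-extraction bounds, the weights also need high precision.

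Three questions remain open. We have not closed the logarithmic gap in (2) for $\nu\ll N$. The lower bound in theorem 2 uses $\alpha>0$, so for plain ReLU we have matching bounds only in the fully attached case. Finally, if some connections exist in one direction only, theorem 1 still applies to the underlying undirected graph, but it need not be tight.

## A Proofs

### A.1 Disjoint loops bound capacity

Here we prove theorem 1. Signs take values in $\{-,0,+\}$. We use three standard facts.

1. A list of $s$ polynomials of degree at most $\Delta\geq1$ in $p$ variables has at most $(8e\Delta(1+s/p))^p$ sign vectors. This is Warren's bound in the form of [12].
2. A list of $N$ affine functions on $\mathbb R^k$ has at most $\sum_{j\le k}2^j\binom Nj$ sign vectors.
3. If a matrix $A$ has full column rank, the signs of its maximal minors determine the set of sign vectors of its image [19, ch. 3].

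Let $\theta\in\mathbb R^p$ collect the parameters, so $p\le 2W+N\le4W$. Write $Q$ for any quantity of size $\exp O(\nu\log(2N/\nu))$. This includes fixed powers of $N$, since $\nu\log(2N/\nu)\ge\log 2N$. Suppose that $m$ inputs are shattered at threshold $t$.

**Patterns.** Let $D$ be the set of endpoints of a maximum matching, and let $k=|D|\le2\nu$. For $v\notin D$, $z_v$ is an affine function of $a_D\in\mathbb R^k$. The matrix of coefficients of these functions, including the biases, has at most $\binom{N+1}{k+1}\le Q$ minors. By fact 1, their signs divide parameter space into at most $Q^p$ cells.

Apply fact 3 to this matrix with the identity rows appended. It shows that the set of sign vectors of $(z_v)_{v\notin D}$ over $a_D\in\mathbb R^k$ is constant on each cell. By fact 2 this set has at most $Q$ elements. Allowing all $3^k$ signs on $D$, each cell has a fixed list of at most $Q$ *patterns* that contains every possible sign vector of $(z_v)_v$.

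**Candidates.** Fix a cell and an input. For a pattern $s$, let $E_s$ be the convex quadratic in the free activities obtained by replacing each $f(z_v)$ with $z_v$, $0$ or $\alpha z_v$, according to $s_v$. Let $A_s$ be the affine space on which $z_v=0$ whenever $s_v=0$.

Take a minimizer of $E$ whose pattern $s$ has as many zeros as possible. Near this point $E=E_s$ on $A_s$, so it minimizes $E_s$ on $A_s$. Every other minimizer of $E_s$ on $A_s$ also has pattern $s$. Otherwise, on the segment between the two, the first point at which the pattern changes would minimize $E$ and have more zeros. Hence all minimizers of $E_s$ on $A_s$ minimize $E$.

These points are found from the Lagrange equations $M\xi=\beta$. Here $M$ is symmetric of size $n'\le2N$, and the entries of $M$ and $\beta$ are polynomials of degree at most two in $\theta$. If $M$ has rank $r$, write

$$\det(\lambda I-M)=\lambda^{n'-r}\big(\chi_0+\lambda\chi_1(\lambda)\big).$$

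Then $\chi_0\neq0$, and $\chi_0I+M\chi_1(M)$ vanishes on the range of $M$. So $\xi=-\chi_1(M)\beta/\chi_0$ is a solution. Reading $\chi_0$ and $\chi_1$ from the $r+1$ leading coefficients of the characteristic polynomial, we obtain for each pair $(s,r)$ a *candidate* configuration. It is a fixed rational function of $\theta$ of degree $O(N)$.

**Counting.** Keep the candidates that have a non-zero denominator and do have their pattern $s$. Their energy is $E_s$, and one of them minimizes $E$. The first kept candidate of least energy is thus a minimizer. The sign of $a_y-t$ there is determined by the signs of the denominators, of $z_v$ and $a_y-t$ at all candidates, and of the pairwise energy differences.

For $m$ inputs these are given by at most $mQ$ polynomials of degree $O(N)$. By fact 1,

$$2^m\le Q^p\big(Q(1+m/p)\big)^p.$$

Therefore $m=O(p\log Q)=O(W\nu\log(2N/\nu))$. ∎

### A.2 Precisions and stars

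Both constructions use the following two lemmas. Parameters that are not mentioned are zero.

**Lemma 1.** *For any precisions $\lambda_v>0$, the energy $\sum_v\lambda_v\epsilon_v^2$ has the form (1) in the variables $\sqrt{\lambda_v}\,a_v$.*

*Proof.* Since $f$ is positively homogeneous, use the weights $\sqrt{\lambda_v/\lambda_u}\,w_{vu}$ and biases $\sqrt{\lambda_v}\,b_v$. ∎

A *star* consists of a hub $h$ and $k\ge0$ of its neighbors, called leaves and numbered $1,\dots,k$. Each of its nodes $q$ may receive an external input $p_q$, which is added to $z_q$. Given $0<r_0<\dots<r_k$, put $\tau=1$ for even $k$ and $\tau=\frac{1-\alpha}{1+\alpha}$ for odd $k$. Set

$$\zeta_v=\frac{r_{v-1}+r_v}{2},\qquad w_v=\frac{2\tau(-1)^{v-1}}{1-\alpha},$$

$$z_v=a_h-\zeta_v+p_v,\qquad z_h=b+\sum_vw_va_v+p_h,$$

where $b=r_0-\sum_vw_vf(r_0-\zeta_v)$. For $0\le i\le k$, *state $i$* is the configuration $a_h=r_i$, $a_v=f(r_i-\zeta_v)$. Let $D_v(i)=1$ for $v\le i$ and $D_v(i)=\alpha$ for $v>i$. The *local gains* are

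$$\gamma_h(i)=(-1)^i/\tau,\qquad \gamma_v(i)=w_vD_v(i)\gamma_h(i). \tag{4}$$

**Lemma 2.**

*(a) If all inputs and errors have absolute value at most $\kappa$, the activities are within $C\kappa$ of a state. The constant $C$ depends only on the star.*

*(b) For small inputs there are exactly $k+1$ configurations with zero errors. The $i$-th is affine in the inputs and has $a_h=r_i+\sum_q\gamma_q(i)p_q$.*

*(c) If $r_i=i+1$, both $\{1,\gamma_1,\dots,\gamma_k\}$ and $\{1,a_1,\dots,a_k\}$ are bases of the functions of the state $i$.*

*Proof.* Let $\Psi(a)=a-b-\sum_vw_vf(a-\zeta_v)$. Its slope on the piece containing $r_i$ is $1-\sum_vw_vD_v(i)=(-1)^i\tau$. It vanishes at $r_0$ and has its kinks at the midpoints $\zeta_v$, so its zeros are exactly the $r_i$.

Put $F(a)=a-f(a-\Psi(a))$. For $a>0$, $F(a)=0$ if and only if $\Psi(a)=0$. Near each $r_i$, and for large $a$, we have $F=\Psi$. For $a\le0$ we have $F(a)\le\Psi(a)=\tau(a-r_0)$. Hence $|F(a)|\ge c\min_i|a-r_i|$ for some $c>0$. Eliminating the leaves gives $F(a_h)=O(\kappa)$, which proves (a).

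Near a state no $z_q$ vanishes, so the equations are linear there. Solving them gives (b).

For (c), note that $1+\sum_v\gamma_v=\gamma_h$. The span of the first set therefore contains $\gamma_h$ times each of $1,D_1,\dots,D_k$, and these step functions form a basis.

For the second set, suppose that $\sum_vc_va_v(i)$ is constant. Differences of consecutive states give

$$(1+\alpha)\sum_vc_v+(1-\alpha)\sum_v\operatorname{sign}(i-v)\,c_v=0,\qquad i=1,\dots,k.$$

Multiplying by $c_i$ and summing gives $\sum_vc_v=0$. The equation for $i=1$ then gives $c_1=0$, and consecutive equations give $c_i+c_{i+1}=0$. So all $c_v$ vanish. ∎

A self-connected node can act as the leaf of a star with $k=1$ and a *virtual hub* $a_h:=b+w_1a_1$. Lemma 2 holds for it, with $p_h=0$ and $F=\Psi$.

### A.3 Every connected graph nearly attains the bound

Here we prove the lower bound in theorem 2. The bias of $y$ gives $\mathrm{VC}(G)\ge1$, so assume $n>20$. Let $h_0$ be a hidden neighbor of an input node, and clamp all other inputs to zero. Let $y'$ be a hidden neighbor of $y$. Let $\mathcal T$ be a depth-first search tree of $H$ with root $h_0$. Every edge of $H$ that is not a self-connection joins a node to one of its ancestors.

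#### Step 1: dividing the graph into blocks

The internal nodes of $\mathcal T$, together with its self-connected leaves, meet every edge (cf. [14]). So there are at least $\nu_H$ of them.

We define two kinds of *site*. A site of the first kind is an internal node $u$ with at most one internal child, together with all its children. More than half of the internal nodes are such a $u$, because a rooted tree has more leaves than branching nodes. Sites whose tops $u$ have depths of equal parity are disjoint. A site of the second kind is a single self-connected leaf. Using one of the two kinds, we obtain $m\ge\nu_H/5$ disjoint sites.

Suppose $m\ge40$, and start with $Z=\{h_0,y'\}$. While some component of $\mathcal T-Z$ contains more than $m/8$ tops of sites, add to $Z$ a deepest node whose subtree in that component contains more than $m/8$ tops. This happens fewer than eight times, so $|Z|\le10$. Discard the sites that meet $Z$. At least $3m/4$ remain, each inside one component.

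For each $z\in Z$, pack the components hanging directly below $z$ into groups of at most $m/4$ sites, all but one of which have at least $m/8$. There are at most 18 groups in total. The two largest hold at most $m/2$ sites together, so each of the three largest holds at least $m/64$.

An *item* is a node of $H-Z$, or an edge of $H-Z$ that is neither a tree edge nor a self-connection. The number of items is at least

$$n/2+\max(0,W_H-12n)\ge W_H/24.$$

An item meets at most two groups. Hence one of the three largest groups, $P$, is avoided by at least a third of the items. The $\ell\ge m/64$ sites in $P$ are our *links*. If $m<40$, take instead $Z=\{h_0,y'\}$, $P=\emptyset$ and $\ell=0$. In both cases $\max(\ell,1)\ge\nu_H/320$.

Mark all nodes of $Z\cup P$, and mark each other node independently with probability $1/2$. A *switch* is an unmarked node with a marked parent. An item is *usable* if all its nodes are switches. The two ends of an edge item and their two parents are four distinct nodes. So an item that avoids $P$ is usable with probability at least $1/16$. Fix a marking with at least $W_H/1152$ usable items.

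Every node that is neither a switch nor in a link becomes the hub of a star, whose leaves are its children that are switches. The children of nodes in $P$ lie in $P\cup Z$, so no switch has its parent in $P$. The stars and links therefore partition $H$ into connected *blocks*, and the stars inside $P$ have no leaves. All nodes of $Z$ are hubs.

In a link of the first kind, let $v$ be the internal child of $u$, or any child if there is no internal one. The other children of $u$ are leaves of $\mathcal T$ and stay unused.

#### Step 2: addresses

Give each star the weights of lemma 2 with $r_i=i+1$. Each block $B$ has an output $o_B$, which for a star is the activity of its hub. For a node $q$, let

$$I_q=\sum_B\eta_Bo_B,$$

where the sum is over the blocks whose top node is a child of $q$. A star node $q$ receives $I_q$ as its external input.

In the *base network* we replace each link by a wire: $o=I_v$ for the first kind and $o=0$ for the second. Let all $\eta_B$ be small. Applying lemma 2(b) upward through the tree, the base network has exactly one equilibrium for each choice $\sigma=(\sigma_S)$ of a state for every star $S$. Write $a_u(\sigma)$ for its activities and $R(\sigma)=a_{h_0}(\sigma)$.

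Let $g_q(\sigma)$ be the derivative of $a_{h_0}$ with respect to an extra input at the star node $q$. Let $g_j(\sigma)$ be its derivative with respect to a term added to the output of link $j$. Each is the product of the $\eta_B$ and the local gains (4) along the route to the root. Since $\alpha>0$, it is non-zero when all $\eta_B$ are. Put $g=g_{y'}$.

Introduce a *memory parameter* $\omega_v$ for each usable node, and $\omega_{vu}$ for each usable edge, where $u$ is the ancestor. Define

$$\rho_\sigma=\frac1{g(\sigma)}\sum_vg_v(\sigma)\Big(\omega_v+\sum_u\omega_{vu}a_u(\sigma)\Big). \tag{5}$$

**Lemma 3.** *There are small non-zero $\eta_B$ and a set $\mathcal A$ of at least $W_H/11520$ joint states such that:*

1. *$R$ is injective on all joint states;*
2. *the memory parameters can give $(\rho_\sigma)_{\sigma\in\mathcal A}$ any prescribed values;*
3. *each ratio $g_j/g$ is constant on $\mathcal A$.*

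*Proof.* For $\sigma\ne\sigma'$, the difference $R(\sigma)-R(\sigma')$ is a polynomial in $\eta$. Choose a star $S$ closest to the root on which the two differ. Set $\eta_B=0$ except for $S$ and the blocks on its route to the root. The difference becomes $\sigma_S-\sigma'_S$ times a non-zero product. So the polynomial is non-zero, and claim 1 holds for generic $\eta$.

Let $\Sigma$ be the set of joint states in which at most two stars are not in state $0$. We show that the functions $g_v$ and $g_va_u$, one for each usable item, are linearly independent on $\Sigma$ when $\eta$ is small. Divide each $g_v$ by its factors $\eta_B$ to get $\hat g_v$, and let $\eta\to0$. In the limit, $a_u$ depends only on the state of the star containing $u$. Independence is an open condition, so it suffices to prove it in this limit.

Suppose that $\sum_v\hat g_v\,(c_v+\sum_uc_{vu}a_u)=0$ on $\Sigma$, with some coefficient non-zero. Among the stars that have a leaf $v$ with a non-zero $c_v$ or $c_{vu}$, let $S$ have the deepest hub. By this choice, the terms with $v\notin S$ do not depend on $\sigma_S$.

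For $v\in S$, the ancestors $u$ lie in other stars. Also $\hat g_v=\gamma_v(\sigma_S)\,\Pi$, where $\Pi\ne0$ depends on neither $v$ nor $\sigma_S$. Fix the other stars, with at most one of them not in state $0$, and vary $\sigma_S$. The first basis in lemma 2(c) gives

$$c_v+\sum_uc_{vu}a_u=0\qquad\text{for every leaf }v\text{ of }S.$$

Now vary the other stars one at a time. The second basis in lemma 2(c) gives $c_{vu}=0$, and then $c_v=0$. This contradicts the choice of $S$.

Hence $\Sigma$ contains as many states as there are usable items on which the map (5) is invertible. This gives claim 2 for any subset of those states.

If $\ell>0$, let $z\in Z$ be the node from which $P$ hangs. All local gains inside $P$ equal $1$, so $g_j/g_z$ does not depend on $\sigma$. By (4), $\gamma_q(i)/\gamma_q(0)\in\{\pm1,\pm1/\alpha\}$. On $\Sigma$, the ratio $g_z/g$ therefore equals its value at $\sigma=0$ times one of the ten numbers $\pm\alpha^e$ with integer $|e|\le2$. Keep a tenth of the chosen states on which it is constant. ∎

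#### Step 3: the network and its limit

Fix $\eta$ and $\mathcal A$ as in lemma 3. Let $T,c_j,\lambda_j>0$, and let $\tilde c_j$ be the value of $c_jg/g_j$ on $\mathcal A$. Let $K$ be large and $\delta>0$ small.

For a link $j$ of the first kind, define coordinates $o_j,t_j$ and choose the weights by

$$a_u=1+\delta o_j,\qquad a_v=K+t_j,\qquad z_u=t_j,\qquad z_v=K+\frac{o_j-I_v}{\delta\tilde c_j}. \tag{6}$$

Both $z_u$ and $z_v$ are affine in neighboring activities, as required. We have $\epsilon_u=1+\delta o_j-f(t_j)$. If $t_j>-K$, then $\epsilon_v=0$ is equivalent to $o_j=I_v+\delta\tilde c_jt_j$.

For a link of the second kind, with node $u$, put

$$a_u=1-(1+\alpha)t_j,\qquad z_u=-t_j,\qquad o_j=\delta\tilde c_jt_j.$$

The identity $f(t)-f(-t)=(1+\alpha)t$ gives $\epsilon_u=1-f(t_j)$.

The remaining parameters are as follows.

- Each switch $v$ receives the extra input $\delta(\omega_v+\sum_u\omega_{vu}a_u)$.
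- The output has $z_y=T$, and $y'$ receives the extra input $\delta(a_y-T)=\delta\epsilon_y$.
- The input node has $z=a_{h_0}$.
- The precision is $1$ at $y$, $\lambda_j$ at the top node of link $j$, and $\delta^{-3}$ at all other nodes.

**Lemma 4.** *Let $\sigma\in\mathcal A$ and $\xi\in\mathbb R$, and clamp the input to $x=R(\sigma)+\delta g(\sigma)\xi$. For every sufficiently large fixed $K$, the values $(\epsilon_y,t)$ at minimizers stay bounded as $\delta\to0$, and all their limit points solve*

$$\min\ \epsilon_y^2+\sum_j\lambda_j\big(1-f(t_j)\big)^2\qquad\text{subject to}\qquad \epsilon_y+\sum_jc_jt_j+\rho_\sigma=\xi. \tag{7}$$

*Proof.* Take a solution of (7), with value $E^*$, and let $K>\max_j|t_j|$. Build a configuration upward through the tree, with the stars in states $\sigma$ and with $\epsilon_v=0$ in (6). In doing so, use $a_u(\sigma)$ in place of $a_u$ in the memory terms. The star activities are then within $O(\delta)$ of their base values, so the true errors at the switches are $O(\delta^2)$. By lemma 2(b), $a_{h_0}=x$ exactly. The minimum energy is therefore at most $E^*+O(\delta)$.

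Now take any configuration of energy at most $E^*+1$. The errors at $y$ and at the tops of the links are bounded, and all other errors are $O(\delta^{3/2})$. Let $\Lambda$ be the largest absolute value of a star activity or link output. In this paragraph, $C$ denotes constants independent of $K$ and $\delta$. Since $f^{-1}$ is Lipschitz, $|t_j|\le C(1+\delta\Lambda)$, and each $o_j$ differs from the output of its wire by at most $C\delta(K+|t_j|+1)$. Applying lemma 2(a) upward through the tree gives

$$\Lambda\le C+C\delta(K+\Lambda).$$

For small $\delta$, it follows that $\Lambda$ and all $|t_j|$ are bounded independently of $K$. Take $K$ to exceed this bound by at least one.

The lower nodes in (6) now have $z_v>0$. So each $o_j$ equals the output of its wire plus $\delta\tilde c_jt_j+O(\delta^{3/2})$. Since $f^{-1}$ is Lipschitz, an error $O(\delta^{3/2})$ at a star node is equivalent to an extra input of that size. By lemma 2(b), the star activities are thus within $O(\delta)$ of the base equilibrium of some joint state $\sigma'$.

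The error at the input gives $|x-a_{h_0}|=O(\delta^{3/2})$. As $R$ is injective, $\sigma'=\sigma$ for small $\delta$. Using lemma 2(b) once more,

$$a_{h_0}=R(\sigma)+\delta g(\sigma)\Big(\epsilon_y+\sum_jc_jt_j+\rho_\sigma\Big)+O(\delta^{3/2}).$$

So the constraint in (7) holds up to $O(\delta^{1/2})$. Moreover, the energy is at least the objective of (7) minus $O(\delta)$. Every limit point of minimizers is therefore feasible and has value at most $E^*$. ∎

#### Step 4: reading a bit

Put $\mu=\frac{2\alpha}{1+\alpha}$, $t_+=1-\mu$ and $t_-=-t_+/\alpha$. Expanding the squares shows that

$$\psi(t):=(1-f(t))^2+2\mu t-2\mu+\mu^2=\begin{cases}(t-t_+)^2,&t\ge0,\\ \alpha^2(t-t_-)^2,&t\le0.\end{cases}$$

Thus $\psi$ is a double well with zeros $t_\pm$. Choose $c_j=8^j/(t_+-t_-)$ and $\lambda_j=Tc_j/\mu$, and write $t_j=t_-+(t_+-t_-)s_j$.

Let any labels $\beta_{\sigma j}\in\{0,1\}$ be given, for $\sigma\in\mathcal A$ and $1\le j\le\ell$. By lemma 3 we can arrange that

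$$\rho_\sigma=T-t_-\sum_jc_j-\sum_j8^j\beta_{\sigma j}.$$

Substitute $\psi$ into (7). By the constraint, the resulting linear term $-2T\sum_jc_jt_j$ equals $2T\epsilon_y$ plus a constant. Since $a_y=\epsilon_y+T$, problem (7) becomes, up to a constant,

$$\min\ a_y^2+\frac T\mu\sum_jc_j\psi(t_j),\qquad\text{where}\quad a_y=\xi+\sum_j8^j(\beta_{\sigma j}-s_j). \tag{8}$$

As $T\to\infty$, the solutions of (8) approach the vectors $s\in\{0,1\}^\ell$ that minimize $|a_y|$.

To read bit $i$, take $\xi=\frac34\,8^i$. The choice $s=\beta_\sigma$ gives $|a_y|=\frac34\,8^i$, whereas any disagreement at an index above $i$ gives $|a_y|>8^i$. So an optimal $s$ agrees with $\beta_\sigma$ above $i$. The indices below $i$ contribute less than $8^i/7$ in absolute value. There are two cases.

- If $\beta_{\sigma i}=1$, then $a_y>(\frac34-\frac17)8^i>0$ for either value of $s_i$.
- If $\beta_{\sigma i}=0$, then $s_i=0$ gives $a_y>(\frac34-\frac17)8^i$. In contrast, $s_i=1$ gives $a_y<0$ and $|a_y|<(\frac14+\frac17)8^i$, which is smaller. So the optimum has $a_y<0$.

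The sign of $a_y$ therefore reports $\beta_{\sigma i}$.

There are finitely many labelings and pairs $(\sigma,i)$. So we can fix a large $T$, then the memory parameters for each labeling, then a large $K$, and finally one small $\delta$ for which lemma 4 gives the correct sign at every minimizer. The inputs $R(\sigma)+\frac34\delta g(\sigma)8^i$ do not depend on the labeling. Lemma 1 removes the precisions, which multiplies these inputs by $\delta^{-3/2}$ and leaves $a_y$ unchanged. Hence $|\mathcal A|\ell$ points are shattered.

If $\ell=0$, take $\xi=0$. Then (7) gives $a_y=T-\rho_\sigma$, whose sign we may choose freely, so $|\mathcal A|$ points are shattered. In both cases,

$$\mathrm{VC}(G)\ge|\mathcal A|\max(\ell,1)\ge cW_H\nu_H.\qquad ∎$$

### A.4 Lateral connections set the approximation rate

Here we prove theorem 3.

**Lower bound.** We follow the standard argument of [16]. Suppose $\mathrm{err}(G)<\varepsilon\le1/2$. On a grid of spacing $2\varepsilon$, any assignment of the values $\frac32\pm\varepsilon$ extends to an admissible $\varphi$. So at least $(2\varepsilon)^{-d}$ points are shattered at threshold $\frac32$, and theorem 1 gives the bound.

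For the upper bound, full attachment gives $W=O_d(W_H)$ and $\nu=O_d(\nu_H)$. For an integer $q\ge d$, let

$$\Gamma=\Big\{\big(j,\ \lfloor q(\varphi(\mathbf 1+j/q)-1)\rfloor\big):\ j\in\{0,\dots,q\}^d\Big\}\subset\{0,\dots,q\}^{d+1}.$$

If a value of $q$ chosen below is less than $d$, the claimed bound follows instead from $\mathrm{err}(G)\le1/2$.

**Lemma 5.** *Suppose that parameters on $H$ give finitely many equilibria, meaning configurations with zero hidden errors, and that bounded errors imply bounded activities. Let $P\in\mathbb R^{d+1}$ and $F_1,\dots,F_s$ be affine in the hidden activities. Call an equilibrium valid if all $F_i$ vanish there. If the values of $P$ at valid equilibria form exactly the set $\Gamma$, then $\varphi$ is approximated within $2/q$.*

*Proof.* We merge the constraints into one, as in the reduction to knapsack [17]. A generic linear combination $F$ of the $F_i$ is non-zero at every invalid equilibrium. Give the first input the preactivation $1+P_1/q+F$, each other input $i$ the preactivation $1+P_i/q$, and the output $1+P_{d+1}/q$. Scale $F$ so that the first preactivation has absolute value at least $3$ at invalid equilibria.

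At an invalid equilibrium, the error at the first input is then at least $1$ in absolute value. A valid equilibrium whose grid point is nearest to $x$ has energy at most $d/(4q^2)<1$.

Give the hidden nodes precision $\lambda$, and let $\lambda\to\infty$ along any convergent sequence of inputs. The hidden activities of minimizers stay bounded. Each limit point is an equilibrium with the least input error, so it is valid and its grid point is nearest to $x$. The output feeds no node, so $\epsilon_y=0$ and the limit satisfies $|a_y-\varphi(x)|\le\frac1q+\frac1{2q}$. By compactness of the cube, one finite $\lambda$ gives error at most $2/q$ everywhere. Lemma 1 removes the precisions. ∎

**Small matching number.** Some hidden node lies on at least $W_H/(2\nu_H)$ edges of $H$, so it is the hub of a star with at least that many states. By lemma 2(c), every function of the state is affine in the activities. Lemma 5 thus applies whenever $(q+1)^d\le W_H/(2\nu_H)$. The error is $O_d\big((W\nu)^{-1/d}\nu^{2/d}\big)$, which proves the claim for $\nu<C_d\log N$. From now on, assume $\nu\ge C_d\log N$.

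**Assigning roles.** Take a maximum matching of $H$ with as few self-connections as possible. Regard each self-connection in it as an edge to a virtual hub. The *anchor* of a matched node is its partner. The anchor of an unmatched node is any one of its neighbors, which by the choice of matching lies on a proper matching edge. The *home* of a node is the matching edge that contains its anchor.

Write each edge of $H$ as $(u,v)$ with $u$ matched. At most $2n$ edges have ends with the same home. If at least $W_H/3$ other edges remain, call these the *items*. Otherwise $n\ge W_H/3$, and the items are the pairs $(*,v)$, one for each hidden node $v$.

Divide the matching into three nearly equal parts. An item involves at most two homes, so some part is avoided by a third of the items. Call this part the *register*. Independently, make each other matching edge a *source* with probability $1/3$. Otherwise, choose one of its ends uniformly as a hub, always taking the virtual end of a self-connection. A hub and the nodes anchored at it form a *memory star*.

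Consider an item $(u,v)$ that avoids the register. With probability at least $1/9$, $v$ is a leaf of a memory star and $u$ either lies on a source or equals $*$. Fix an outcome in which at least this fraction of these items survives.

In a star with an odd number $k\ge3$ of leaves, delete the leaf that carries the fewest surviving items. In each star with $k\ge2$, give the even numbers to the half of the leaves that carry the most items, and keep only their items. For $k=1$, keep all items. This leaves $M\ge W_H/243$ items, which we call *slots*.

**Storing words.** Make each source and each register edge a star with $k=1$. Its state is a bit, which is an affine function of the activity at either end. Write $e_u$ for this function at a source node $u$, and put $e_*=1$.

Call state $i$ of a memory star *good* if $i$ is even or $k=1$. Use $r_i=i+1$ for good states and $r_i=i+1+\frac1{2n}$ for the others. Leaf $v$ receives the input $p_v=\delta\sum_u\omega_{vu}e_u$, summed over its slots. By (4) and lemma 2(b), for small $\delta$ the hub activity in a good state $i$ satisfies

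$$a_h-\sum_v\gamma_v(0)p_v=i+1+\delta\sum_ue_u\sum_{v\le i}\big(\gamma_v(k)-\gamma_v(0)\big)\omega_{vu}. \tag{9}$$

Assign to each slot a *word*, which is an integer in $[2^L,2^{L+1})$. Since $\gamma_v(k)\ne\gamma_v(0)$, we can choose the $\omega_{vu}$ successively so that the inner sum in (9) is the word of the last slot $(u,v)$ of this star with $v\le i$. The sum is zero if there is no such slot.

Let $A$ be the sum of the left side of (9) over all memory stars. Use register bits to represent in binary a non-negative integer $J$, whose range includes $0,\dots,2n$, and an integer $U\in[2^L,2^{L+1})$. Impose the constraint

$$A-J-\delta U=0. \tag{10}$$

If some star is not in a good state, $A$ is at distance at least $\frac1{2n}-O(\delta)$ from the integers, so (10) fails for small $\delta$. If all states are good, (10) requires $U$ to be a sum of stored words. The empty sum is too small and a sum of two or more is too large, so $U$ must be a single stored word.

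Conversely, the word of any slot $(u,v)$ does occur. Set $e_u=1$, put the star of $v$ in state $v$, and put all other sources and memory stars in state $0$.

**Decoding.** Order the grid $\{0,\dots,q\}^d$ along a path with unit steps. By the Lipschitz condition, consecutive points of $\Gamma$ then differ by a vector in $\{-1,0,1\}^{d+1}$. If $(q+1)^d\le M\ell$, we can cover $\Gamma$ by $M$ walks of $\ell$ steps that stay in $\Gamma$, padding with zero steps where needed.

Let the $L$ lower bits of each word describe one walk. They give its starting point in binary, and each coordinate of each step as a difference of two bits. Thus $L=O_d(\ell+\log q)$.

Take further register bits $\pi_1,\dots,\pi_\ell$, and require each $\pi_i-\pi_{i+1}$ to equal a fresh bit. These select an initial segment of the walk. For each bit $\beta$ of $U$ that describes step $i$, require

$$\pi_i+\beta=2\beta'+\beta''$$

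with fresh bits $\beta',\beta''$. This forces $\beta'=\pi_i\beta$. The endpoint $P$ of the selected segment is now affine in the register bits, and at valid equilibria it ranges over exactly $\Gamma$.

The equilibria are finite in number, and lemma 2(a) shows that bounded errors imply bounded activities. So lemma 5 applies.

The register has at least $\lfloor\nu_H/3\rfloor$ bits, and we used $O_d(\ell+\log q+\log n)$. Take $q=\lfloor(M\ell)^{1/d}\rfloor-1$, so that $\log q=O(\log N)$. Since $\nu\ge C_d\log N$, we may take $\ell$ proportional to $\nu_H$. Lemma 5 then gives

$$\mathrm{err}(G)\le 2/q=O_d\big((W\nu)^{-1/d}\big).\qquad ∎$$
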